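\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rms}{\mathrm{rms}}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Model Reduction with Kolmogorov Width Error Bounds for Dissipative LTI Systems with Arbitrary Initial Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
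\maketitle

\begin{abstract}
A priori error bounds for model reduction with nonzero initial value are usually tied to a small subspace of initial values, and they do not say how far the reduced model is from the best one. The natural benchmark is the Kolmogorov width of the trajectories, but a good subspace need not come with good reduced dynamics. We show that such dynamics exist for every finite-dimensional linear time invariant system with a dissipative state matrix. For each subspace of dimension $k$ and each $r\ge k$, there is a Lyapunov stable time invariant model of order at most $r$ whose state error for zero input is at most $\gamma=\sqrt{(r+1)/(r+1-k)}$ times the projection error, for all initial values at once. Both errors are measured by their largest root mean square over the intervals $[0,T]$. The constant $\gamma$ is optimal for all $k$ and $r$. For the maximum error over all times we obtain the constant $42\gamma\sqrt{\log(r+1)}$, and no constant below $\gamma/\sqrt2$ is possible. Square integrable inputs can be included at the price of a constant factor, provided that their projection error is bounded. In particular, for a forward invariant set of initial values, the best root mean square error at order $2k-1$ lies between the $(2k-1)$-width and $\sqrt2$ times the $k$-width of the set. The models are obtained from a fixed point argument; an efficient algorithm is not given.
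\end{abstract}

\section{Introduction}
The subject of this paper is the reduction of linear time invariant (LTI) systems
\begin{equation}\label{eq:LTI}
 \dot x(t)=Ax(t)+Bu(t),\quad x(0)=x_0,\qquad y(t)=Cx(t),
\end{equation}
with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and $C\in\R^{p\times n}$. The initial value $x_0\in\R^n$ is arbitrary. Our standing assumption is that $A$ is \emph{dissipative},
\begin{equation}\label{eq:diss}
 A+A^\T\preceq0 .
\end{equation}
This is a condition on the norm in which states are measured. Energy stable discretizations of diffusion, transport, and wave equations satisfy it in their energy norms. Every asymptotically stable system satisfies it in the norm defined by a quadratic Lyapunov function.

We look for a reduced order model (ROM)
\begin{equation}\label{eq:ROM}
 \dot x_r(t)=A_rx_r(t)+W_r^\T Bu(t),\quad x_r(0)=W_r^\T x_0,\qquad y_r(t)=C_rx_r(t)
\end{equation}
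with at most $r$ states, whose matrices are real and do not depend on $x_0$ or $u$. It is called \emph{stable} if $\e^{A_rt}$ is bounded for $t\ge0$. We do not require $A_r$ to be a projection of $A$. If the whole state is to be approximated, i.\,e., $C=I_n$, then we write $\hat x$ for $y_r$. Errors are measured by
\[
 \|g\|_{\rms}:=\sup_{T>0}\Big(\frac1T\int_0^T\|g(t)\|_2^2\dd t\Big)^{1/2}
 \qquad\text{and}\qquad
 \|g\|_{\LL_\infty}:=\sup_{t\ge0}\|g(t)\|_2 .
\]
Neither norm singles out a time scale, and $\|g\|_\rms\le\|g\|_{\LL_\infty}$.

Throughout, $1\le k\le r<n$, and $V\in\R^{n\times k}$ is any matrix with orthonormal columns. We set
\[
 \Pi:=I_n-VV^\T,\qquad s:=r+1-k,\qquad \gamma:=\sqrt{\frac{r+1}{r+1-k}} .
\]
No approximation with values in $\im V$ can have a smaller error than $\Pi x$. We prove that LTI models come close to this limit. There is a stable ROM such that, for $u=0$ and every $x_0\in\R^n$,
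\begin{equation}\label{eq:main_rms}
 \|x-\hat x\|_\rms\le\gamma\,\|\Pi x\|_\rms .
\end{equation}
There is a second stable ROM such that, again for $u=0$ and every $x_0\in\R^n$,
\begin{equation}\label{eq:main_sup}
 \|x-\hat x\|_{\LL_\infty}\le42\,\gamma\sqrt{\log(r+1)}\;\|\Pi x\|_{\LL_\infty}.
\end{equation}
We have $\gamma=\sqrt{k+1}$ for $r=k$ and $\gamma=\sqrt2$ for $r=2k-1$. The constants involve neither $n$, nor $\|A\|_2$, nor a decay rate, nor a time horizon.

For the treatment of inputs, let $\varepsilon_u>0$ be a number with
\begin{equation}\label{eq:epsu}
 \int_0^\infty\Pi\e^{At}BB^\T\e^{A^\T t}\Pi\dd t\preceq\varepsilon_u^2I_n .
\end{equation}
Equivalently, $\|\Pi x\|_{\LL_\infty}\le\varepsilon_u\|u\|_{\LL_2}$ whenever $x_0=0$. Such a number exists if $A$ is asymptotically stable. Then a single stable ROM of order at most $2k-1$ satisfies
\begin{equation}\label{eq:main_joint}
 \|x-\hat x\|_\rms\le\sqrt3\,\big(\varepsilon_u\|u\|_{\LL_2}+\|\Pi\e^{A\cdot}x_0\|_\rms\big)
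\end{equation}
for all $u\in\LL_2$ and all $x_0\in\R^n$.

After a review of earlier work we prove these bounds and translate them into two-sided estimates by Kolmogorov widths. We then show by examples that \eqref{eq:main_rms} is sharp and that \eqref{eq:diss} cannot be dropped.

\section{State of the Art}
Two lines of work are relevant. Balancing methods give reduced dynamics with error bounds, but only for special sets of initial values. The theory of widths applies to arbitrary sets, but gives only subspaces.

\paragraph{Balanced truncation with nonzero initial value} has been developed for initial values $x_0=X_0z_0$, where $X_0$ has few columns. Heinkenschloss, Reis, and Antoulas~\cite{HRA} append $X_0$ to $B$, while Beattie, Gugercin, and Mehrmann~\cite{BGM} reduce the free response on its own. Their bounds involve reduced quantities. Liljegren-Sailer~\cite{LS} evaluates the error of a given ROM for arbitrary $x_0$, which is also an a posteriori statement.

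\paragraph{The decaying shift method of Schr\"oder and Voigt~\cite{SV}} is our starting point. Subtracting $x_0\e^{-\alpha t}$ from the state turns the initial value into an additional input, which is weighted against $u$ by a second parameter $\beta$. Balanced truncation then yields the a priori bound
\[
 \|y-y_r\|_{\LL_2}\le2(\eta_{r+1}+\dots+\eta_n)\big(\|u\|_{\LL_2}+\beta\|z_0\|_2\big).
\]
The Hankel singular values $\eta_i$ depend on $\alpha$ and $\beta$. One rate and one weight serve all initial values, and there is no matching lower bound. We keep the idea of attaching a decaying function of time and a weight to an initial value. However, we mix all initial values and all time scales, and let a minimax inequality choose the mixture.

\paragraph{Kolmogorov widths} are the usual benchmark for linear model reduction, see the survey~\cite{HPU}. The $k$-width of a bounded set $\mathcal M\subset\R^n$ is
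\[
 d_k(\mathcal M):=\inf_{\dim\mathcal V\le k}\ \sup_{x\in\mathcal M}\dist(x,\mathcal V).
\]
Greedy methods find subspaces whose projection errors inherit decay rates from the widths~\cite{Haa}. Passing from there to the error of a Galerkin model needs further information, such as coercivity constants and difference quotients of the snapshots~\cite{KV}. Unger and Gugercin~\cite{UG} identify the Hankel singular values with the widths of the image of the unit ball under the Hankel operator. For this ellipsoid the widths are attained by LTI models, by the theorem of Adamjan, Arov, and Krein~\cite{AAK,Glo}. For group representations, Shulman~\cite{Shu} compares widths with approximation by invariant subspaces. A dissipative flow is only a semigroup of contractions, and averaging over all times discards its transients. We are not aware of a comparison like \eqref{eq:main_rms} or \eqref{eq:main_sup} for general dissipative systems. The number $\gamma$ itself is known from column subset selection~\cite{GS}.

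\paragraph{The theorem of Treil and Volberg~\cite{TV}} is the closest result on the technical side. It extends the theorem of Adamjan, Arov, and Krein to input spaces on which the shift is expansive. This settles the approximation problem for one fixed nonincreasing time weight. Lemma~\ref{lem:fixed} is a case of their theorem, with the addition that the approximant depends continuously on the weight. Continuity is what allows us to treat all initial values and horizons with one model. It is needed because the models of order $r$ do not form a convex set. The pointwise bound \eqref{eq:main_sup} requires a further argument, since evaluation at a positive time is not a nonincreasing weight.

\section{Proposed Approach}
We first work in discrete time. We construct a model for each fixed weight, choose the weight, and then return to continuous time. The two subsections after that prove the mean square and the pointwise bounds. Eigenvalues $\lambda_i(\cdot)$ of symmetric matrices are listed in decreasing order.

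\subsection{ROMs for a Fixed Weight}
Let $F\in\R^{n\times n}$ with $\|F\|_2<1$. A \emph{weight} is a sequence $M=(M_j)_{j\ge0}$ of symmetric $n\times n$ matrices with $M_0\succeq M_1\succeq\dots\succeq0$. Its Gramian is
\[
 P_M:=\sum_{j\ge0}F^jM_j(F^j)^\T .
\]
An \emph{error sequence} is a sequence $E=(E_j)_{j\ge0}$ of the form $E_j=F^j-V_rF_r^jW_r^\T$, where $V_r,W_r\in\R^{n\times r}$ and $F_r\in\R^{r\times r}$ has spectral radius less than one. Models of smaller order are included by padding with zeros.

\begin{lem}\label{lem:fixed}
Let $\sigma,c_1,c_2>0$. Consider the weights with $c_1I_n\preceq M_j\preceq c_2I_n$ for all $j$ and $\lambda_{r+1}(P_M)\le\sigma^2$. To each of them one can assign an error sequence $E$ with
\begin{equation}\label{eq:fixed}
 \sum_{j\ge0}E_jM_jE_j^\T\preceq\sigma^2I_n,
\end{equation}
in such a way that $M\mapsto E$ is continuous from the $\ell_\infty$-norm to the $\ell_2$-norm.
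\end{lem}
\begin{proof}
\emph{Step 1: An indefinite form.} On $\ell_2=\ell_2(\mathbb N_0,\R^n)$ let $S$ be the right shift, and define
\[
 \Gamma\phi:=\sum_{j\ge0}F^j\phi_j,\qquad \Delta:=\sigma^2\diag(M_0^{-1},M_1^{-1},\dots),\qquad H:=\Gamma^*\Gamma-\Delta .
\]
The matrix $\Gamma\Delta^{-1}\Gamma^*=\sigma^{-2}P_M$ has at most $r$ eigenvalues larger than one. Hence $H$ is nonpositive on a subspace of codimension at most $r$. Let $L_+$ and $L_-$ be the square roots of the positive and negative parts of $H$. Then $H=L_+^2-L_-^2$ and $\rank L_+\le r$.

Fix $\rho>1$ with $\rho\|F\|_2\le1$. Since $\Gamma S=F\Gamma$ and $S^*\Delta S\succeq\Delta$, we have
\[
 H-\rho^2S^*HS=\Gamma^*(I_n-\rho^2F^\T F)\Gamma+\rho^2S^*\Delta S-\Delta\succeq(\rho^2-1)\sigma^2c_2^{-1}I .
\]
The left-hand side equals $J_1^*J_1-J_2^*J_2$, where
\[
 J_1:=\begin{bmatrix}L_+\\ \rho L_-S\end{bmatrix},\qquad
 J_2:=\begin{bmatrix}\rho L_+S\\ L_-\end{bmatrix}.
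\]
So $J_1$ is bounded above and below uniformly in $M$, and $\|J_2\phi\|\le\theta\|J_1\phi\|$ with some $\theta\in(0,1)$ that does not depend on $M$. The operator
\[
 \Theta=\begin{bmatrix}\Theta_{11}&\Theta_{12}\\ \Theta_{21}&\Theta_{22}\end{bmatrix}:=J_2(J_1^*J_1)^{-1}J_1^*
\]
satisfies $\Theta J_1=J_2$ and $\|\Theta\|\le\theta$. Its first block row maps into $\im L_+$. All these operators are norm continuous functions of $M$.

\emph{Step 2: A fixed point.} For an operator $K$ on the complexification of $\ell_2$ with $\|K\|\le1$, put
\[
 X:=\Theta_{11}(I-K\Theta_{21})^{-1},\qquad \Phi(K):=\Theta_{12}+XK\Theta_{22}.
\]
Then
\begin{equation}\label{eq:row}
 \begin{bmatrix}X&\Phi(K)\end{bmatrix}=\begin{bmatrix}I&XK\end{bmatrix}\Theta .
\end{equation}
This gives $XX^*+\Phi(K)\Phi(K)^*\preceq\theta^2(I+XKK^*X^*)\preceq\theta^2I+XX^*$, and so $\|\Phi(K)\|\le\theta$.

We are thus in the setting of the Earle--Hamilton theorem~\cite{EH}, and the following direct argument gives the uniformity that we need. For $|z|\le1/\theta$ define $K_0(z):=0$ and $K_{i+1}(z):=z\Phi(K_i(z))$. These functions are holomorphic and bounded by one. By induction, $K_{i+1}-K_i$ vanishes at $z=0$ to order at least $i+1$. The Schwarz lemma yields $\|K_{i+1}(1)-K_i(1)\|\le2\theta^{i+1}$. Therefore $K_i(1)$ converges, uniformly in $M$, to a real operator $K=\Phi(K)$. It is continuous in $M$, has norm at most $\theta$, and maps into $\im L_+$.

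The operator $R:=L_+-KL_-$ has rank at most $r$. Multiplying \eqref{eq:row} by $J_1$ from the right gives $\rho RS=XR$, so $\ker R$ is invariant under $S$. Moreover,
\[
 \langle H\phi,\phi\rangle\le\big(\|R\phi\|+\theta\|L_-\phi\|\big)^2-\|L_-\phi\|^2\le\frac{\|R\phi\|^2}{1-\theta^2}.
\]
With $Z:=R^*R/(1-\theta^2)$ this reads $\Gamma^*\Gamma\preceq Z+\Delta$.

\emph{Step 3: The model.} Write $\Gamma(Z+\Delta)^{-1}Z\phi=\sum_jG_j\phi_j$. The rows of the sequence $(G_j)$ lie in $(\ker R)^\perp$. This space has dimension at most $r$ and is invariant under the left shift, whose powers tend to zero on it. Choosing a basis, we get $G_j=V_rF_r^jW_r^\T$ with $F_r$ of spectral radius less than one. The error sequence $E_j:=F^j-G_j$ represents the operator $\Gamma(Z+\Delta)^{-1}\Delta$, so it is continuous in $M$. Finally,
\[
 \sigma^{-2}\sum_{j\ge0}E_jM_jE_j^\T=\Gamma(Z+\Delta)^{-1}\Delta(Z+\Delta)^{-1}\Gamma^*\preceq\Gamma(Z+\Delta)^{-1}\Gamma^*\preceq I_n.\qedhere
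\]
\end{proof}

\subsection{Choice of the Weight}
A dimensionless parameter $\beta\ge0$ balances the input against the initial value. If $\beta>0$, then we assume \eqref{eq:epsu}. If $\beta=0$, then we set $B=0$ and $\varepsilon_u=1$, and all terms and statements concerning $u$ are omitted.

Let $\delta\in(0,1)$. For a step size $h\in(0,\delta)$ put
\[
 F:=\e^{(A-\delta I_n)h},\qquad B_h:=\frac{\sqrt h}{\varepsilon_u+\delta}\,B,\qquad \sigma^2:=\frac{1+\beta}{s}+\delta .
\]
By \eqref{eq:diss} we have $\|F\|_2<1$. By \eqref{eq:epsu} and the convergence of Riemann sums, we can choose $h$ so small that
\begin{equation}\label{eq:Bh}
 \sum_{j\ge0}\Pi F^jB_hB_h^\T(F^j)^\T\Pi\preceq I_n .
\end{equation}

For horizons $N\in\{1,2,\dots\}$ we define scalar weights $w_N$, a seminorm $\nu$ on $\R^n$, and a loss $f_E$ for each error sequence $E$. There are two cases. In the \emph{mean square case},
\[
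 w_N(j):=\begin{cases}1/N,&j<N,\\0,&j\ge N,\end{cases}\qquad
 \nu(x)^2:=\sup_N\frac1N\sum_{j<N}\|\Pi F^jx\|_2^2,\qquad
 f_E(x,N):=\frac1N\sum_{j<N}\|CE_jx\|_2^2 .
\]
In the \emph{pointwise case} we take $C=I_n$ and
\[
 w_N(j):=\frac1{2N}\min\Big\{1,\frac{N^2}{(j+1)^2}\Big\},\qquad
 \nu(x):=\sup_j\|\Pi F^jx\|_2,\qquad
 f_E(x,N):=\|E_{N-1}x\|_2^2 .
\]
In both cases we add the horizon $N=\infty$ with $w_\infty:=0$ and $f_E(x,\infty):=0$. Each $w_N$ is nonincreasing, and
\begin{equation}\label{eq:w}
 \sum_{j\ge0}w_N(j)\le1,\qquad \sum_{j\ge0}w_N(j)\|\Pi F^jx\|_2^2\le\nu(x)^2 .
\end{equation}
The set
\[
 \Omega:=\{x\in\R^n:\nu(x)\le1,\ \|x\|_2\le1/\delta\}\times\{1,2,\dots,\infty\}
\]
is compact, and $f_E$ is continuous on it. To a probability measure $\mu$ on $\Omega$ we assign the weight
\begin{equation}\label{eq:Mmu}
 M_j:=\tilde M_j+\frac\beta sB_hB_h^\T+\delta(1-\|F\|_2^2)I_n,\qquad
 \tilde M_j:=\int_\Omega w_N(j)\,xx^\T\dd\mu(x,N).
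\end{equation}
For a suitable $\mu$, the average loss is also the worst loss.

\begin{lem}\label{lem:minimax}
In both cases there are a probability measure $\mu$ on $\Omega$ and an error sequence $E$ such that \eqref{eq:fixed} holds for the weight \eqref{eq:Mmu} and
\[
 \Lambda:=\max_\Omega f_E=\int_\Omega f_E\dd\mu .
\]
\end{lem}
\begin{proof}
Let $\mu$ be arbitrary. By \eqref{eq:w} we have $\tr(\Pi P_{\tilde M}\Pi)\le1$, and so $\lambda_s(\Pi P_{\tilde M}\Pi)\le1/s$. By \eqref{eq:Bh}, the other two terms in \eqref{eq:Mmu} contribute at most $(\beta/s+\delta)I_n$ to $\Pi P_M\Pi$. Since $\ker\Pi$ has dimension $k$, interlacing gives
\[
 \lambda_{r+1}(P_M)\le\lambda_s(\Pi P_M\Pi)\le\sigma^2 .
\]
Thus Lemma~\ref{lem:fixed} applies with constants that do not depend on $\mu$. It gives an error sequence $E(\mu)$.

The map $(x,N)\mapsto(w_N(j)xx^\T)_j$ is continuous from $\Omega$ to $\ell_\infty$. Hence $\mu\mapsto M$ is continuous from the weak$^*$ topology to $\ell_\infty$, and $\mu\mapsto f_{E(\mu)}$ is continuous with respect to the maximum norm on $\Omega$. The probability measures on $\Omega$ form a compact convex set. The function
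\[
 g(\mu,\mu'):=\int_\Omega f_{E(\mu)}\dd\mu'-\int_\Omega f_{E(\mu)}\dd\mu
\]
is continuous in $\mu$, affine in $\mu'$, and zero for $\mu'=\mu$. Under these conditions Ky Fan's minimax inequality~\cite{Fan} provides a $\mu$ with $g(\mu,\mu')\le0$ for all $\mu'$. Taking point masses for $\mu'$ proves the claim.
\end{proof}

We now let $\delta\to0$. For a ROM \eqref{eq:ROM} we write $\mathcal E(t):=C\e^{At}-C_r\e^{A_rt}W_r^\T$ and split the output error as
\[
 y(t)-y_r(t)=\underbrace{\mathcal E(t)x_0}_{=:e_{x_0}(t)}+\underbrace{\int_0^t\mathcal E(t-\tau)Bu(\tau)\dd\tau}_{=:e_u(t)} .
\]

\begin{lem}\label{lem:limit}
Let $\|\cdot\|$ denote $\|\cdot\|_\rms$ in the mean square case and $\|\cdot\|_{\LL_\infty}$ in the pointwise case. Suppose that $\Lambda\le c^2\sigma^2$ in Lemma~\ref{lem:minimax}, with $c\ge0$ independent of $\delta$. Then there is a stable ROM of order at most $r$ such that, for all $x_0$ and $u$,
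\[
 \|e_{x_0}\|\le c\sqrt{\frac{1+\beta}s}\;\|\Pi\e^{A\cdot}x_0\|,\qquad
 \|e_u\|_{\LL_\infty}\le\sqrt{1+1/\beta}\;\|C\|_2\,\varepsilon_u\|u\|_{\LL_2}.
\]
\end{lem}
\begin{proof}
\emph{Step 1: A weak limit.} Consider the step function $\mathcal E_\delta(t):=CE_{\lfloor t/h\rfloor}$. The running mean of a step function is monotone between grid points. So the definition of $\Lambda$ and homogeneity give, in both cases,
\begin{equation}\label{eq:step1}
 \|\mathcal E_\delta(\cdot)x_0\|\le c\,\sigma\max\{\nu(x_0),\delta\|x_0\|_2\}.
\end{equation}
The function $\e^{A\cdot}x_0$ has Lipschitz constant at most $\|Ax_0\|_2$, so $\nu(x_0)\le\|\Pi\e^{A\cdot}x_0\|+h\|Ax_0\|_2$. From \eqref{eq:fixed} and \eqref{eq:Mmu} we also get
\begin{equation}\label{eq:step2}
 \int_0^\infty\mathcal E_\delta(t)BB^\T\mathcal E_\delta(t)^\T\dd t\preceq\frac{s\sigma^2}\beta(\varepsilon_u+\delta)^2CC^\T .
\end{equation}
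By \eqref{eq:step1}, there is a sequence $\delta\to0$ along which $\mathcal E_\delta$ converges weakly in every $\LL_2(0,T)$ to some $\mathcal E$. The left-hand side of \eqref{eq:step1} and the quadratic forms on the left-hand side of \eqref{eq:step2} are lower semicontinuous under this convergence. Hence $\mathcal E$ obeys both asserted bounds, the second one by the Cauchy--Schwarz inequality.

\emph{Step 2: Realization.} The function $G(t):=C\e^{At}-\mathcal E(t)$ is the weak limit of the step functions with values $G_j:=CV_rF_r^jW_r^\T$. For smooth $\psi$ and $\phi$ with compact support in $(0,\infty)$ we have
\[
 h^2\sum_{i,j\ge0}\psi(ih)^\T G_{i+j}\phi(jh)\ \longrightarrow\ \int_0^\infty\!\!\int_0^\infty\psi(t)^\T G(t+\tau)\phi(\tau)\dd\tau\dd t,
\]
because the Riemann sums for the convolution $\psi*\phi^\T$ converge uniformly and have a common compact support. The bilinear forms on the left have rank at most $r$, and so has their limit.

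Therefore the smooth functions $g_\phi(t):=\int_0^\infty G(t+\tau)\phi(\tau)\dd\tau$ form a space of dimension at most $r$. Since $\dot g_\phi=-g_{\dot\phi}$, this space is invariant under differentiation, so it consists of the functions $C_r\e^{A_r\cdot}\xi$ for some pair $(A_r,C_r)$. Letting $\phi$ tend to a point mass at zero shows that it contains the columns of $G$. Thus $G(t)=C_r\e^{A_rt}W_r^\T$ for a suitable $W_r$. An exponential polynomial with finite $\rms$-norm is bounded, so a minimal realization of $G$ is stable.
\end{proof}

\subsection{Mean Square Error Bounds}
The first result concerns an arbitrary output.

\begin{theorem}\label{thm:output}
Let $A$ be dissipative, let $\beta\ge0$, and assume \eqref{eq:epsu} if $\beta>0$. Then there is a stable ROM \eqref{eq:ROM} of order at most $r$ such that
\[
 \|e_{x_0}\|_\rms\le\sqrt{\frac{1+\beta}{r+1-k}}\;\|C\|_{\rm F}\,\|\Pi\e^{A\cdot}x_0\|_\rms\qquad\text{for all }x_0\in\R^n
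\]
and, if $\beta>0$,
\[
 \|e_u\|_{\LL_\infty}\le\sqrt{1+1/\beta}\;\|C\|_2\,\varepsilon_u\|u\|_{\LL_2}\qquad\text{for all }u\in\LL_2 .
\]
\end{theorem}
\begin{proof}
In the mean square case, Lemma~\ref{lem:minimax}, the inequality $\tilde M_j\preceq M_j$, and \eqref{eq:fixed} give
\[
 \Lambda=\tr\Big(C\sum_{j\ge0}E_j\tilde M_jE_j^\T C^\T\Big)\le\sigma^2\|C\|_{\rm F}^2 .
\]
Now apply Lemma~\ref{lem:limit} with $c=\|C\|_{\rm F}$.
\end{proof}

Taking the coordinates in $\im V$ as the output, we obtain a bound for the state.

\begin{theorem}\label{thm:state}
Under the assumptions of Theorem~\ref{thm:output}, there is a stable ROM of order at most $r$, with $\hat x(t)\in\im V$, such that for all $x_0$ and $u$
\[
 \|x-\hat x\|_\rms\le\sqrt{1+\frac{(1+\beta)k}{r+1-k}}\;\|\Pi\e^{A\cdot}x_0\|_\rms+\sqrt{2+1/\beta}\;\varepsilon_u\|u\|_{\LL_2}.
\]
For $\beta=0$ we require $u=0$ and omit the last term. In particular, \eqref{eq:main_rms} and \eqref{eq:main_joint} hold.
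\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:output} with $C=V^\T$, so that $\|C\|_{\rm F}^2=k$ and $\|C\|_2=1$. With $\hat x:=Vy_r$ we have
\[
 \|x(t)-\hat x(t)\|_2^2=\|\Pi x(t)\|_2^2+\|y(t)-y_r(t)\|_2^2 .
\]
Use this identity once for $u=0$ and once for $x_0=0$, and add the two resulting bounds. The choice $\beta=0$ gives \eqref{eq:main_rms}. The choice $\beta=1$, $r=2k-1$ gives \eqref{eq:main_joint}, which is trivial if $2k-1\ge n$.
\end{proof}

\begin{remark}
These bounds can be evaluated without knowing the ROM. For $\alpha>0$ let $Q_\alpha$ solve
\[
 (A-\alpha I_n)^\T Q_\alpha+Q_\alpha(A-\alpha I_n)+2\alpha\Pi=0 .
\]
The density $2\alpha\e^{-2\alpha t}$ is a mixture of uniform densities on intervals $[0,T]$. For $2\alpha=1/T$ it is at least $1/(\e T)$ on $[0,T]$. Hence
\[
 \sup_{\alpha>0}x_0^\T Q_\alpha x_0\le\|\Pi\e^{A\cdot}x_0\|_\rms^2\le\e\,\sup_{\alpha>0}x_0^\T Q_\alpha x_0 .
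\]
\end{remark}

\begin{remark}\label{rem:asymp}
Let $A$ be asymptotically stable. Replacing $A_r$ by $A_r-\alpha I$ makes the ROM asymptotically stable and turns $\mathcal E(t)$ into $\e^{-\alpha t}\mathcal E(t)+(1-\e^{-\alpha t})C\e^{At}$. The second term tends to zero in $\LL_2$ and in $\LL_\infty$ as $\alpha\to0$. So the bounds hold for asymptotically stable ROMs up to an arbitrarily small multiple of $\|x_0\|_2+\|u\|_{\LL_2}$.
\end{remark}

\begin{remark}
For asymptotically stable $A$, Theorem~\ref{thm:output} and the bound \eqref{eq:main_rms} also hold with $\|\cdot\|_{\LL_2}$ in place of $\|\cdot\|_\rms$. The proof is the same with $w_N(j):=h$, $\nu(x)^2:=h\sum_j\|\Pi F^jx\|_2^2$, and $f_E(x,N):=h\sum_j\|CE_jx\|_2^2$ for all $N\le\infty$. Indeed, only the second inequality in \eqref{eq:w} has been used so far, and now $\nu(x_0)\to\|\Pi\e^{A\cdot}x_0\|_{\LL_2}$ as $\delta\to0$.
\end{remark}

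\subsection{Pointwise Error Bounds}
A small mean square error does not exclude short peaks. To control them we need a contractive realization of the error sequence. Its input matrix may be larger than the error by a power of $r$, since that factor will only enter through a logarithm.

We use the following estimate of Boyd and Doyle~\cite{BD}. If $f(z)=\sum_jf_jz^j$ is a real rational function of degree at most $r$ without poles in the closed unit disk, then
\begin{equation}\label{eq:BD}
 \sum_{j\ge0}|f_j|\le(2r+1)\max_{|z|=1}|f(z)| .
\end{equation}

\begin{lem}\label{lem:real}
Every error sequence has a finite-dimensional realization $E_j=\tilde C\tilde F^j\tilde B$ with $\|\tilde F\|_2\le1$ and $\|\tilde C\|_2\le\sqrt3$, whose state space contains a subspace $\mathcal Z$ of dimension at most $k+r$, such that for all $x\in\R^n$ and $j\ge0$
\[
 \|\tilde Bx\|_2\le4(r+1)^3\sup_i\|E_ix\|_2,\qquad \dist(\tilde F^j\tilde Bx,\mathcal Z)\le\|\Pi F^jx\|_2 .
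\]
\end{lem}
\begin{proof}
Put $\kappa(x):=\sup_i\|E_ix\|_2$. For a bounded matrix sequence $Y$ and a function $f$ that is holomorphic near the closed unit disk, write $Y[f]:=\sum_jf_jY_j$. Let $\chi$ be the characteristic polynomial of $F_r$, let $\chi^\#(z):=z^r\chi(1/z)$, and let $b:=\chi/\chi^\#$. Then $b$ is a Blaschke product of degree $r$, and $b(F_r)=0$.

\emph{Step 1: Removing the large system.} We have $b(F)=E[b]$, so $\|b(F)x\|_2\le(2r+1)\kappa(x)$ by \eqref{eq:BD}. By the dilation theorem of Sz.-Nagy~\cite{SNF}, there are a unitary operator $U_1$ on a Hilbert space and an isometry $\iota$ into that space with $F^j=\iota^*U_1^j\iota$ for all $j\ge0$. The operator $b(U_1)$ is unitary. Define
\[
 B_1:=b(U_1)^{-1}\iota\,b(F),\qquad Y_j:=E_j-\iota^*U_1^jB_1 .
\]
Then $\|B_1x\|\le(2r+1)\kappa(x)$ and $\|Y_jx\|_2\le(2r+2)\kappa(x)$. For every $\psi$ that is holomorphic near the closed disk,
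\begin{equation}\label{eq:annih}
 Y[b\psi]=\psi(F)b(F)-\iota^*\psi(U_1)\iota\,b(F)=0 .
\end{equation}

\emph{Step 2: A unitary realization of $Y$.} Let $H^2$ be the Hardy space of the disk, with normalized measure on the circle. The space $H^2\ominus bH^2$ consists of the polynomials of degree less than $r$ divided by $\chi^\#$. Let $\zeta_i=g_i/\chi^\#$, $i=1,\dots,r$, be an orthonormal basis of it with real polynomials $g_i$. These polynomials have no common zero. By the Fej\'er--Riesz theorem, there is a real polynomial $g$ of degree less than $r$, without zeros in the closed disk, such that $|g|^2=\sum_i|g_i|^2$ on the circle.

Put $\omega:=g/\chi^\#$ and $q_i:=g_i/g$. Then $\|\omega\|_{H^2}^2=r$ and $|q_i|\le1$ on the circle. The rational function $z^j\omega-\sum_i\langle z^j\omega,\zeta_i\rangle\zeta_i$ is divisible by $b$. Dividing it by $\omega$ and using \eqref{eq:annih}, we obtain
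\[
 Y_j=\sum_{i=1}^r\langle z^j\omega,\zeta_i\rangle\,Y[q_i].
\]
On the space of square integrable $\mathbb C^n$-valued functions on the circle, let $U_0$ be the multiplication by $z$, and let
\[
 B_0x:=\sqrt r\sum_{i=1}^r\overline{\zeta_i}\,Y[q_i]x,\qquad C_0f:=\frac1{\sqrt r}\int\omega f .
\]
Then $\|C_0\|\le1$ and
\begin{equation}\label{eq:unitary}
 E_j=C_0U_0^jB_0+\iota^*U_1^jB_1 .
\end{equation}
Applying \eqref{eq:BD} to each $q_i$ gives $\|B_0x\|\le r(2r+1)(2r+2)\kappa(x)$. Consequently,
\begin{equation}\label{eq:B01}
 \|B_0x\|^2+\|B_1x\|^2\le16(r+1)^6\kappa(x)^2 .
\end{equation}

\emph{Step 3: A norm on the joint state space.} For a finitely supported sequence $\phi$ in $\R^n$ and $v\in\R^n$, let
\[
 \xi(\phi,v):=\Big(v+\sum_jF^j\phi_j,\ \sum_jF_r^jW_r^\T\phi_j\Big)\in\R^n\times\R^r .
\]
On the subspace of all such vectors define
\[
 |\xi|^2:=\inf\Big\{\Big\|\sum_jU_0^jB_0\phi_j\Big\|^2+\Big\|\sum_jU_1^jB_1\phi_j\Big\|^2+\|v\|_2^2\ :\ \xi(\phi,v)=\xi\Big\}.
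\]
This is a quotient of a Hilbert seminorm and hence a Hilbert seminorm. Put
\[
 \tilde F:=\diag(F,F_r),\qquad \tilde Bx:=(x,W_r^\T x),\qquad \tilde C(\xi_1,\xi_2):=\xi_1-V_r\xi_2 .
\]
From $\tilde F\xi(\phi,v)=\xi(S\phi,Fv)$ we get $|\tilde F\xi|\le|\xi|$. From $\tilde C\xi(\phi,v)=v+\sum_jE_j\phi_j$ and \eqref{eq:unitary} we get $\|\tilde C\xi\|_2\le\sqrt3\,|\xi|$. The bound for $|\tilde Bx|$ follows from \eqref{eq:B01}.

Let $\mathcal Z$ consist of those $\xi$ in the subspace whose first component lies in $\im V$. Then $\dim\mathcal Z\le k+r$. Moreover, $\tilde F^j\tilde Bx-(\Pi F^jx,0)\in\mathcal Z$ and $|(\Pi F^jx,0)|\le\|\Pi F^jx\|_2$. It remains to factor out the null space of $|\cdot|$ and to choose an orthonormal basis.
\end{proof}

\begin{theorem}\label{thm:sup}
Let $A$ be dissipative, let $\beta\ge0$, and assume \eqref{eq:epsu} if $\beta>0$. Then there is a stable ROM of order at most $r$ such that for all $x_0$ and $u$
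\[
 \|x-\hat x\|_{\LL_\infty}\le42\sqrt{\frac{(1+\beta)\,r\log(r+1)}{r+1-k}}\;\|\Pi\e^{A\cdot}x_0\|_{\LL_\infty}+\sqrt{1+1/\beta}\;\varepsilon_u\|u\|_{\LL_2}.
\]
For $\beta=0$ we require $u=0$ and omit the last term. In particular, \eqref{eq:main_sup} holds.
\end{theorem}
\begin{proof}
Let $\mu$, $E$, and $\Lambda$ be given by Lemma~\ref{lem:minimax} in the pointwise case. By Lemma~\ref{lem:limit}, it suffices to show that $\Lambda\le42^2\sigma^2r\log(r+1)$. We do this by bounding $\Lambda$ in terms of its own logarithm.

\emph{Step 1: Gramians of the future.} With the realization from Lemma~\ref{lem:real}, define
\[
 P_j:=\sigma^2I+\sum_{i\ge j}\tilde F^i\tilde B\,\tilde M_i\,(\tilde F^i\tilde B)^\T,\qquad
 \tau_j(x):=(\tilde F^j\tilde Bx)^\T P_j^{-1}\,\tilde F^j\tilde Bx .
\]
The series converges by \eqref{eq:w}. From $\|\tilde C\|_2^2\le3$ and \eqref{eq:fixed} we get $\tilde CP_j\tilde C^\T\preceq4\sigma^2I_n$. Hence
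\begin{equation}\label{eq:lev}
 \|E_jx\|_2^2\le4\sigma^2\tau_j(x).
\end{equation}

The sequence $(i+1)^2\tilde M_i$ is nondecreasing. So, for $j,l\ge0$ and $a:=(j+l+1)^2/(j+1)^2$, we have $\tilde M_i\preceq a\tilde M_{i+l}$ for all $i\ge j$. Together with $\|\tilde F\|_2\le1$ this gives $\tilde F^lP_j(\tilde F^l)^\T\preceq aP_{j+l}$. Equivalently, $(\tilde F^l)^\T P_{j+l}^{-1}\tilde F^l\preceq aP_j^{-1}$. Thus $\tau_j(x)/(j+1)^2$ is nonincreasing in $j$, and for finite $N$
\begin{equation}\label{eq:nopeak}
 \sum_{j\ge0}w_N(j)\tau_j(x)\ge\frac1{2N}\sum_{j=0}^{N-1}\frac{(j+1)^2}{N^2}\,\tau_{N-1}(x)\ge\frac16\,\tau_{N-1}(x).
\end{equation}

\emph{Step 2: Telescoping.} We combine \eqref{eq:lev} with \eqref{eq:nopeak} and integrate with respect to $\mu$. The resulting sum is estimated by a determinant, as is done for online leverage scores in~\cite{CMP}:
\[
 \Lambda=\int_\Omega f_E\dd\mu\le24\sigma^2\sum_{j\ge0}\tr\big(P_j^{-1}(P_j-P_{j+1})\big)\le24\sigma^2\log\det(\sigma^{-2}P_0).
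\]
For the last inequality, apply $1-\lambda\le-\log\lambda$ to the eigenvalues of $P_j^{-1}P_{j+1}$ and use $P_j\to\sigma^2I$.

\emph{Step 3: The determinant.} Every $x$ that occurs in $\Omega$ satisfies $\sup_j\|E_jx\|_2^2\le\Lambda$, because $\Lambda$ is also the maximum of $f_E$. By Lemma~\ref{lem:real} and \eqref{eq:w}, the positive semidefinite matrix $P_0-\sigma^2I$ therefore has trace at most $16(r+1)^6\Lambda$. For the same reasons, its compression to $\mathcal Z^\perp$ has trace at most one. Since $\dim\mathcal Z\le2r$, interlacing shows that its eigenvalues after the first $2r$ sum to at most one. Hence
\[
 \log\det(\sigma^{-2}P_0)\le2r\log\big(1+16(r+1)^6\sigma^{-2}\Lambda\big)+\sigma^{-2}.
\]
Here $\sigma^{-2}\le s\le r$. For $\lambda:=\Lambda/(r\sigma^2)$ we conclude that
\[
 \lambda\le48\big(1+\log(1+16(r+1)^7\lambda)\big).
\]
We may assume $\lambda\ge1$, so that the argument of the logarithm is at most $17(r+1)^7\lambda$. Using $1+\log\lambda\le\log96+\lambda/96$ and $17\cdot96\le(r+1)^{11}$, we arrive at
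\[
 \lambda\le\frac\lambda2+48\cdot18\log(r+1).
\]
Thus $\lambda\le1728\log(r+1)\le42^2\log(r+1)$, as required.
\end{proof}

\subsection{Comparison with Kolmogorov Widths}
Let $\mathcal M\subset\R^n$ be bounded and \emph{forward invariant}, i.\,e., $\e^{At}\mathcal M\subset\mathcal M$ for all $t\ge0$. In the setting of~\cite{SV}, the natural choice is
\[
 \mathcal M=\{\e^{At}X_0z_0:\ t\ge0,\ \|z_0\|_2\le1\}.
\]
For $u=0$, let $e_r^\rms(\mathcal M)$ be the infimum of $\sup_{x_0\in\mathcal M}\|x-\hat x\|_\rms$ over all stable ROMs of order at most $r$. Define $e_r^\infty(\mathcal M)$ in the same way with the $\LL_\infty$-norm.

\begin{corollary}\label{cor:width}
Let $A$ be dissipative and let $\mathcal M$ be bounded and forward invariant. For $1\le k\le r<n$ we have
\[
 d_r(\mathcal M)\le e_r^\rms(\mathcal M)\le\gamma\,d_k(\mathcal M),\qquad
 d_r(\mathcal M)\le e_r^\infty(\mathcal M)\le42\,\gamma\sqrt{\log(r+1)}\;d_k(\mathcal M).
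\]
\end{corollary}
\begin{proof}
The upper bounds follow from \eqref{eq:main_rms} and \eqref{eq:main_sup}, because $\|\Pi x\|_\rms\le\|\Pi x\|_{\LL_\infty}\le\sup_{v\in\mathcal M}\|\Pi v\|_2$ for $x_0\in\mathcal M$. For the lower bounds, let $T\to0$ in the definition of the $\rms$-norm and note that $\hat x(0)\in\im C_r$.
\end{proof}

\begin{remark}
Suppose that $d_k(\mathcal M)\le ck^{-a}$ for all $k$, with $a>0$. Taking $k=\lceil r/2\rceil$ gives $e_r^\rms(\mathcal M)\le2^{a+1/2}c\,r^{-a}$. Taking $k=r$ gives $e_r^\rms(\mathcal M)\le\sqrt{r+1}\,d_r(\mathcal M)$ in general, so exponential rates are kept with the same exponent. The pointwise errors obey the same estimates with the additional factor $42\sqrt{\log(r+1)}$.
\end{remark}

\section{Evaluation of the Error Bounds}
We test the results on three examples that can be analyzed exactly. In all of them $u=0$. The first one determines the optimal constant.

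\begin{example}\label{ex:sharp}
Given $1\le k\le r$, let $n=r+1$. Let $A$ be block diagonal with the blocks $\left[\begin{smallmatrix}0&-\omega\\ \omega&0\end{smallmatrix}\right]$, $\omega=1,\dots,\lfloor n/2\rfloor$, and with one zero block of size one if $n$ is odd. By the Schur--Horn theorem, there is an orthogonal projector $\Pi$ of rank $n-k$ whose diagonal entries all equal $1-k/n=\gamma^{-2}$.

For a unit vector $x_0$ in the plane with frequency $\omega$ we have
\[
 \|\Pi x(t)\|_2^2=\gamma^{-2}-a\sin(2\omega t+\varphi),\qquad 0\le a\le\gamma^{-2}.
\]
In each plane we choose $x_0$ such that $\varphi=0$. For the zero block we take the corresponding unit vector. Since $\int_0^T\sin(2\omega t)\dd t\ge0$, all these initial values satisfy
\[
 \|\Pi x\|_\rms\le\gamma^{-1},\qquad \|\Pi x\|_{\LL_\infty}\le\sqrt2\,\gamma^{-1}.
\]
\end{example}

\begin{theorem}\label{thm:sharp}
For all $1\le k\le r$, the constant $\gamma$ in \eqref{eq:main_rms} is the smallest one that is valid for all dissipative systems and all $V$. No constant below $\gamma/\sqrt2$ is valid in \eqref{eq:main_sup}. Both statements remain true if the ROM may be unstable and $x_r(0)$ may depend on $x_0$ in an arbitrary way.
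\end{theorem}
\begin{proof}
In Example~\ref{ex:sharp}, the matrix $A$ has $r+1$ distinct eigenvalues. A real matrix $A_r$ of order at most $r$ misses one of them together with its conjugate. Let $x_0$ be the initial value chosen for that block, and let $\hat x(t)=C_r\e^{A_rt}x_r(0)$.

If $\|\hat x\|_\rms=\infty$, then the error is infinite. Otherwise $\hat x$ is the sum of a decaying function and a trigonometric sum that does not contain the frequency of $x$. The mean of $x^\T\hat x$ over $[0,T]$ then tends to zero as $T\to\infty$. Since $\|x(t)\|_2=1$, we get $\|x-\hat x\|_{\LL_\infty}\ge\|x-\hat x\|_\rms\ge1$.
\end{proof}

The next example shows that the dynamics cannot be obtained by Galerkin projection onto the given subspace.

\begin{example}
Let $A=\diag(0,-1)$, $x_0=[1,\,0]^\T$, and $V=[\cos\varphi,\,\sin\varphi]^\T$ with a small $\varphi>0$. The trajectory is constant, and its projection error is $\sin\varphi$. The Galerkin model has $A_r=-\sin^2\varphi$, so its state tends to zero and its $\rms$-error is at least one. Theorem~\ref{thm:state} gives a model of order one in the same subspace with error at most $\sqrt2\sin\varphi$.
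\end{example}

Finally, the norm has to be compatible with the dynamics.

\begin{example}
Take the matrix from Example~\ref{ex:sharp} and a unit initial value that excites all blocks. Choose orthonormal coordinates in which the first component of $x(t)$ contains all $r+1$ eigenvalues as exponents. As in the proof of Theorem~\ref{thm:sharp}, its $\rms$-distance from the outputs of all models of order $r$ is at least some $c>0$.

Now multiply the other coordinates by $\epsilon>0$. The transformed system is stable, and its projection error for the first coordinate axis is at most $\epsilon$. Yet every ROM of order $r$ has error at least $c$. So without \eqref{eq:diss}, neither \eqref{eq:main_rms} nor \eqref{eq:main_sup} holds with any constant that depends only on $k$ and $r$.
\end{example}

\section{Concluding Remarks}
For dissipative LTI systems, a subspace that approximates the trajectories always comes with stable time invariant dynamics of comparable accuracy. One model serves all initial values and all horizons. In the root mean square norm, the exact price for using $r$ states in place of $k$ freely chosen coordinates is $\sqrt{(r+1)/(r+1-k)}$. In the maximum norm, the price is known up to a factor of order $\sqrt{\log(r+1)}$.

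Several questions remain open. We do not know whether the logarithm in \eqref{eq:main_sup} is needed, and we have not tried to optimize the number $42$. The measure in Lemma~\ref{lem:minimax} comes from a fixed point theorem, so our proof does not yield an efficient method for large systems. The ROMs need not be dissipative in the norm of the reconstructed state. Lastly, our input estimates bound the peak error by the input energy, whereas those of~\cite{SV} bound the energy of the output error, so they complement those results and do not replace them.

\begin{thebibliography}{99}
\bibitem{AAK} V.~M. Adamjan, D.~Z. Arov, and M.~G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem. \emph{Math. USSR-Sb.}, 15:31--73, 1971.
\bibitem{BGM} C.~Beattie, S.~Gugercin, and V.~Mehrmann. Model reduction for systems with inhomogeneous initial conditions. \emph{Systems Control Lett.}, 99:99--106, 2017.
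\bibitem{BD} S.~Boyd and J.~Doyle. Comparison of peak and RMS gains for discrete-time systems. \emph{Systems Control Lett.}, 9:1--6, 1987.
\bibitem{CMP} M.~B. Cohen, C.~Musco, and J.~Pachocki. Online row sampling. In \emph{Proc. APPROX/RANDOM}, 2016.
\bibitem{EH} C.~J. Earle and R.~S. Hamilton. A fixed point theorem for holomorphic mappings. In \emph{Global Analysis}, Proc. Sympos. Pure Math. 16, pages 61--65. AMS, 1970.
\bibitem{Fan} K.~Fan. A minimax inequality and applications. In \emph{Inequalities III}, pages 103--113. Academic Press, 1972.
\bibitem{Glo} K.~Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Internat. J. Control}, 39:1115--1193, 1984.
\bibitem{GS} V.~Guruswami and A.~K. Sinop. Optimal column-based low-rank matrix reconstruction. In \emph{Proc. SODA}, pages 1207--1214, 2012.
\bibitem{Haa} B.~Haasdonk. Convergence rates of the POD--greedy method. \emph{ESAIM Math. Model. Numer. Anal.}, 47:859--873, 2013.
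\bibitem{HRA} M.~Heinkenschloss, T.~Reis, and A.~C. Antoulas. Balanced truncation model reduction for systems with inhomogeneous initial conditions. \emph{Automatica}, 47:559--564, 2011.
\bibitem{HPU} J.~S. Hesthaven, B.~Peherstorfer, and B.~Unger. Nonlinear model reduction for transport-dominated problems. arXiv:2602.01397, 2026.
\bibitem{KV} K.~Kunisch and S.~Volkwein. Galerkin proper orthogonal decomposition methods for parabolic problems. \emph{Numer. Math.}, 90:117--148, 2001.
\bibitem{LS} B.~Liljegren-Sailer. Effective error estimation for model reduction with inhomogeneous initial conditions. arXiv:2201.06631, 2022.
\bibitem{SV} C.~Schr\"oder and M.~Voigt. Balanced truncation model reduction with a priori error bounds for LTI systems with nonzero initial value. arXiv:2006.02495, 2020.
\bibitem{Shu} E.~V. Shulman. Group representations and stability of functional equations. \emph{J. London Math. Soc. (2)}, 54:111--120, 1996.
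\bibitem{SNF} B.~Sz.-Nagy, C.~Foias, H.~Bercovici, and L.~K\'erchy. \emph{Harmonic Analysis of Operators on Hilbert Space}. Springer, second edition, 2010.
\bibitem{TV} S.~Treil and A.~Volberg. A fixed point approach to Nehari's problem and its applications. In \emph{Toeplitz Operators and Related Topics}, Oper. Theory Adv. Appl. 71, pages 165--186. Birkh\"auser, 1994.
\bibitem{UG} B.~Unger and S.~Gugercin. Kolmogorov $n$-widths for linear dynamical systems. \emph{Adv. Comput. Math.}, 45:2273--2286, 2019.
\end{thebibliography}

\end{document}
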